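# Conditional VaR and expected shortfall: the best precision of seminorm kernel estimators in a stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional kernel estimators of the conditional Value-at-Risk and expected shortfall compare price paths through a semi-metric, usually a seminorm of their difference. We ask how precise the best seminorm can make them. In our model each path is a Brownian motion multiplied by a volatility whose logarithm is a Gaussian autoregression with coefficient $\beta$. Let $\epsilon_n^2=\log\log n/(8\log n)$. Take any nonrandom seminorms and bandwidths, with a log-concave kernel and negligible smoothing of the response. Suppose that the local sample size is much larger than $\log n$ and that the conditional distribution is estimated consistently. We prove that each risk measure is then underestimated by a fraction at least $\beta x\epsilon_n$ with asymptotic probability at least $\Phi(-x)$, for every $x>0$. The semi-metric built on $\lfloor 4\log n/\log\log n\rfloor$ principal components attains this bound. With $q$ components and the uniform kernel, consistency under the same conditions is achievable if and only if $q\to\infty$ and $q=o(\log n)$.

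**Key words:** conditional expected shortfall; conditional value-at-risk; functional kernel estimator; log-concavity; principal components; semi-metric selection; stochastic volatility.

## 1 Introduction

Capital requirements rest on two summaries of a future loss $Y$. The Value-at-Risk (VaR) is the level exceeded with probability $p$, and the expected shortfall (ES) is the mean loss beyond that level. Since risk changes with the state of the market, both are computed given some current information $\mathcal X$. The conditional VaR (CVaR) $\nu_p(\chi)$ and the conditional ES (CES) $\mu_p(\chi)$ are defined by

$$P(Y>\nu_p(\chi)\mid \mathcal X=\chi)=p,\qquad \mu_p(\chi)=E(Y\mid Y>\nu_p(\chi),\ \mathcal X=\chi).$$

For a finite-dimensional $\mathcal X$, kernel estimators are studied by Scaillet (2005) and Cai and Wang (2008).

Ferraty and Quintela-del-Río (2016), hereafter FQ, take for $\mathcal X$ a whole piece of the price process. They use the losses that followed past pieces close to the present one for a semi-metric $d$, and they suggest that a better choice of $d$ would improve the results. Chaouch and Bouchentouf (2026) develop a related method for intraday curves. Both papers require the target to be Hölder continuous with respect to $d$. However, much of what a price path says about future risk lies in its volatility. The usual semi-metrics (Ferraty and Vieu, 2006) have the form $\|\chi-\chi'\|$ for a seminorm, and every such ball contains paths of all volatilities. This raises the question studied here. If the seminorm may be chosen freely for each sample size, how precise can the estimators be, and which seminorm is best?

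Earlier work does not answer it. The known optimal rates for a functional covariate concern smoothness classes for a fixed metric; see Mas (2012), Meister (2016), Chowdhury and Chaudhuri (2020), and Chagny and Roche (2014), who treat the conditional distribution and also consider projection seminorms. Without continuity, consistency is tied to a differentiation property of balls (Cérou and Guyader, 2006). Wang et al. (2026) characterize the Gaussian measures on a Hilbert space that have this property, and Wiener measure on $L^2$ is not among them. These last results are qualitative and again concern one metric.

We solve the problem in the stochastic volatility model of Taylor (1986), with Brownian paths within each period. Under the hypotheses of Section 3, we give a lower bound on the underestimation of CVaR and CES that holds for every nonrandom sequence of seminorms, at every level of volatility. Its order is $(\log\log n/\log n)^{1/2}$, and principal components attain it with the exact constant. Three earlier ideas guide the proof. In high dimension, neighbours tend to come from the population with the smaller variance (Hall et al., 2005). A small ball has a finite effective dimension (Delaigle and Hall, 2010). The log-probability of a randomly centred ball is concentrated (Dereich and Lifshits, 2005).

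Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 explains the constant and discusses the scope of the theorems. Section 5 gives orders of magnitude and Section 6 concludes. All proofs are in the Appendix.

## 2 Kernel estimation of CVaR and CES

The cumulated loss during period $i$ is the curve

$$\mathcal X_i(s)=S_iW_i(s),\quad 0\le s\le 1,\qquad \log S_{i+1}=\beta\log S_i+\eta_{i+1}. \tag{1}$$

The response is either $Y_i=\mathcal X_{i+1}(1)$ or $Y_i=\max_s\mathcal X_{i+1}(s)$. A curve determines its volatility through its quadratic variation. Given a curve $\chi$ of volatility $\sigma$, the conditional distribution $F(\cdot|\chi)$ is that of $\sigma^\beta\zeta$, where $\zeta$ is $e^{\eta_1}W_1(1)$ or its absolute value. In particular $\nu_p(\chi)$ and $\mu_p(\chi)$ are proportional to $\sigma^\beta$.

From $(\mathcal X_i,Y_i)_{i\le n}$, the estimators of FQ are

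$$\widehat F(y|\chi)=\frac{\sum_i K_a\big(d(\chi,\mathcal X_i)/h\big)\,H\big((y-Y_i)/g\big)}{\sum_i K_a\big(d(\chi,\mathcal X_i)/h\big)}, \tag{2}$$

$$\widehat\nu_p(\chi)=\inf\{y:\widehat F(y|\chi)\ge 1-p\},\qquad \widehat\mu_p(\chi)=\frac1p\int_{\widehat\nu_p(\chi)}^\infty y\,d\widehat F(y|\chi). \tag{3}$$

Here $K_a$ is a kernel on $[0,\infty)$, $H$ is a distribution function, and $h=h_n$ and $g=g_n$ are bandwidths. We put

$$\phi_\chi=E\big[K_a(d(\chi,\mathcal X_1)/h)\mid\chi\big],\qquad \epsilon_n=\sqrt{\frac{\log\log n}{8\log n}}.$$

For the uniform kernel, $\phi_\chi$ is the probability of the ball of radius $h$ around $\chi$.

## 3 Asymptotic properties

Fix $p\in(0,1/2)$ and $\sigma>0$. Probabilities refer to both the sample and the present curve $\chi$, and $\Phi$ is the standard normal distribution function.

*Assumption on the distribution of the variables.*

**(H1)** In (1), $0<\beta<1$, the $\eta_i$ are i.i.d. nondegenerate Gaussian variables, and $(S_i)$ is the stationary solution. The present curve is $\chi=\sigma W'$. The standard Brownian motions $W',W_1,W_2,\dots$ are independent of each other and of $(S_i)$.

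*Assumptions on the kernel estimator.*

**(H2)** $d(\chi,\chi')=\|\chi-\chi'\|_n$, where $\|\cdot\|_n$ is a continuous seminorm on $C[0,1]$. The seminorm and the bandwidths are nonrandom. They may depend on $n$, on $\sigma$ and on the parameters of the model.

**(H3)** $K_a$ is nonincreasing, left-continuous, log-concave and positive near $0$, with $K_a(0)=1$. The function $H$ has a density supported in $[-1,1]$.

**(H4)** $n\phi_\chi/\log n\to\infty$ in probability, and $g=o(\epsilon_n)$.

*Consistency.*

**(H5)** $\widehat F(y|\chi)\to F(y|\chi)$ in probability for every $y$.

Assumption (H2) allows weighted $L^r$ distances, the supremum distance, and any norm applied to finitely many values, increments or basis coefficients of the curve. Assumption (H3) covers the uniform, triangular, Epanechnikov and Gaussian choices of $K_a$. Assumption (H4) corresponds to condition (H10) of FQ.

**Theorem 3.1** *Under (H1)–(H5), for every $x>0$,*

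$$\liminf_{n\to\infty}P\left(\frac{\widehat\nu_p(\chi)}{\nu_p(\chi)}\le 1-\beta x\epsilon_n\right)\ge\Phi(-x),\qquad \liminf_{n\to\infty}P\left(\frac{\widehat\mu_p(\chi)}{\mu_p(\chi)}\le 1-\beta x\epsilon_n\right)\ge\Phi(-x). \tag{4}$$

There is no exceptional value of $\sigma$, even for a seminorm tuned to it. It also follows that, under (H1)–(H4) alone, $\sup_y|\widehat F(y|\chi)-F(y|\chi)|$ is never $o_P(\epsilon_n)$. Indeed, that would imply (H5) and contradict (4).

The principal components of $\mathcal X_1$ are $e_j(s)=\sqrt2\sin((j-\frac12)\pi s)$, with variances proportional to $\lambda_j=((j-\frac12)\pi)^{-2}$. For $q=q_n\ge1$, let

$$d_q(\chi,\chi')^2=\sum_{j\le q}\Big(\int_0^1(\chi-\chi')e_j\Big)^2,\qquad \rho=\frac{h}{\sqrt{q\lambda_q}}.$$

**Theorem 3.2** *Assume (H1)–(H3), with $d=d_q$, $K_a=1_{[0,1]}$ and $g=o(\epsilon_n)$.*

*(i) There is a sequence $h_n$ for which (H4) and (H5) hold if and only if $q\to\infty$ and $q=o(\log n)$.*

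*(ii) If $q\to\infty$, $\rho^2\sqrt q\to0$ and (H4) holds, then (H5) holds and*

$$\frac{\sqrt{2q}}{\beta}\left(\frac{\widehat\nu_p(\chi)}{\nu_p(\chi)}-1\right)\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sqrt{2q}}{\beta}\left(\frac{\widehat\mu_p(\chi)}{\mu_p(\chi)}-1\right)\xrightarrow{d}\mathcal N(0,1).$$

*(iii) The choice $q=\lfloor4\log n/\log\log n\rfloor$, $\rho=q^{-1/4}(\log q)^{-1/8}$ meets the conditions of (ii) for every $\sigma$. For this choice both probabilities in (4) converge to $\Phi(-x)$.*

## 4 Interpretation and more complex situations

*Origin of the constant.* The following calculation is only a guide to the proof. Suppose that the ball fixes $N$ standardized coordinates of the curve up to a tolerance $\rho$. These coordinates measure $\log\sigma$ with standard deviation $(2N)^{-1/2}$. The tolerance favours calmer curves and creates a downward bias of order $\rho^2$. Keeping the bias below the noise requires $\rho\lesssim N^{-1/4}$. The ball has probability about $\rho^N$, which must exceed $1/n$. Hence $N\log N\lesssim4\log n$, and $(2N)^{-1/2}\gtrsim\epsilon_n$. The work lies in showing that no other convex shape of the ball does better.

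*The bound concerns the method.* The semi-metric $|\log\sigma(\chi)-\log\sigma(\chi')|$, built from quadratic variations, does not satisfy (H2). It reduces the problem to a scalar covariate, for which kernel methods have polynomial rates. Theorem 3.1 thus measures the cost of comparing curves through a seminorm of their difference.

*What is not covered.* The exact constant concerns underestimation. For the absolute error, the theorems give the exact order, but the tail probability $2\Phi(-x)$ of principal components is twice our lower bound. We do not treat data-driven bandwidths, nearest-neighbour rules, leverage, or volatility that varies randomly within a period.

## 5 Numerical orders of magnitude

Table 1 evaluates the asymptotic formulas. It is not a simulation, and lower-order terms may matter at these sample sizes.

| $n$ | $250$ | $10^3$ | $10^4$ | $10^6$ | $10^{12}$ |
|---|---|---|---|---|---|
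| $\epsilon_n$ | 0.197 | 0.187 | 0.174 | 0.154 | 0.123 |
| $\lfloor4\log n/\log\log n\rfloor$ | 12 | 14 | 16 | 21 | 33 |

Table 1: Optimal precision and number of components.

With persistent volatility ($\beta$ near 1) and $x=1$, the leading term in (4) corresponds to an underestimation of more than 15% on about one day in six, even with a million past curves.

## 6 Conclusions

In model (1), principal components make the functional estimators of CVaR and CES consistent although their targets are discontinuous. For the conditional distribution to be recovered, the number of components must grow, but more slowly than $\log n$. Within the class (H2)–(H5), about $4\log n/\log\log n$ components asymptotically minimize the probability of underestimation at the scale $\epsilon_n$. Since this precision improves very slowly, substantial gains call for leaving that class, for instance by putting realized volatility into the semi-metric.

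## A Details of proofs

The constants $C,c>0$ do not depend on $n$, on the seminorm or on its rank. We pass to subsequences whenever a case distinction requires it. We use four standard facts, in which $Z\sim\mathcal N(0,I_k)$ and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

- **(G1)** $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$ (Gaussian Poincaré inequality).
- **(G2)** For a Lipschitz vector field $U$, the variable $\delta(U)=Z\cdot U(Z)-\operatorname{div}U(Z)$ is centred, and $E\delta(U)^2\le E|U|^2+E\|\nabla U\|_{HS}^2$ (Nualart, 2006, Section 1.3).
- **(G3)** A convolution of log-concave functions is log-concave (Prékopa, 1973). A law with a log-concave density with respect to $\mathcal N(0,vI)$ has covariance at most $vI$ (Brascamp and Lieb, 1976).
- **(G4)** If $0\le\nabla^2f\le I$, then $f(z')\ge f(z)+\nabla f(z)\cdot(z'-z)+\frac12|\nabla f(z')-\nabla f(z)|^2$ (Nesterov, 2004, Theorem 2.1.5).

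*The volatility of the neighbours.* Let $\pi_0$ be the Gaussian density of $\log(S_1^2/\sigma^2)$, and put $\omega(z)=K_a(\sigma\|z\|_n/h)$. Define

$$u_t=E[\omega(e^{t/2}W_1-W')\mid W'],\qquad \Pi(dt)=u_t\,\pi_0(t)\,dt/\phi_\chi .$$

Since $\phi_\chi=\int u_t\pi_0(t)dt$, $\Pi$ is a random probability measure.

By separability, $\|z\|_n=\sup_j|f_j(z)|$ for countably many continuous linear functionals. Keep only the first $J$ of them. For fixed $n$, as $J\to\infty$, dominated convergence shows that the corresponding $\phi_\chi$ and $\Pi$ converge to the original ones, the latter in total variation weighted by $1+e^t$. Asymptotic statements about $\phi_\chi$ and $\Pi$ can therefore be proved for seminorms of finite rank.

In orthonormal Gaussian coordinates, $W'$ then becomes $Z\sim\mathcal N(0,I_k)$, and $\omega:\mathbb R^k\to[0,1]$ is even and log-concave. With $\gamma_t$ the density of $\mathcal N(0,e^tI)$, put

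$$u_t(z)=\int\omega(y-z)\gamma_t(y)\,dy,\qquad \ell_t=-\log u_t,\qquad b_t=\nabla\ell_t .$$

Let $m_t(z)$ and $e^t(I-M_t(z))$ be the mean and covariance of the density $\omega(\cdot-z)\gamma_t/u_t(z)$, and let $Q_t(z)=m_t(z)\cdot(z-m_t(z))$. Functions without an argument are evaluated at $Z$. Finally set

$$L_t=E\ell_t,\quad \bar M_t=EM_t,\quad A_t=\operatorname{tr}\bar M_t,\quad B_t=E|m_t|^2,\quad D_t=EQ_t,$$

$$G_t=\operatorname{tr}\big(\bar M_t^2(I-\bar M_t)\big),\qquad r_t(z)=m_t(z)-\bar M_tz .$$

In the calculation of Section 4, $B_t$ plays the role of $N$, and $D_t$ and $G_t$ that of $N\rho^2$.

PROOF OF THEOREM 3.1. We use four lemmas. The first two hold for any even log-concave weight. The third links the estimator to $\Pi$, and the fourth is the lower bound for $\Pi$.

**Lemma 1** *Statements (i)–(iii) hold at every point of $\mathbb R^k$.*

*(i) $b_t=e^{-t}m_t$, $\nabla m_t=M_t$, $0\le M_t\le I$, $Q_t\ge0$, and $2\partial_t\ell_t=\operatorname{tr}M_t-e^{-t}|m_t|^2$.*

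*(ii) $2\ell_t\ge e^{-t}|m_t|^2-\log\det(I-M_t)-\operatorname{tr}M_t$, and $e^t\ell_t$ is nondecreasing in $t$.*

*(iii) For $t\le t'$,*

$$e^{t'}|b_{t'}-b_t|^2\le2(\ell_{t'}-\ell_t)+(e^{t'}-e^t)|b_t|^2. \tag{5}$$

*If moreover $t'-t\le1/4$, then*

$$\ell_t\le\ell_{t'}+2(e^{t'}-e^t)|b_{t'}|^2. \tag{6}$$

*(iv) $E[u_{t'}/u_t]\le1$ for $0\le t\le t'$.*

**Lemma 2** *(i) $D_t=A_t-B_t$, and*

$$2\partial_t\ell_t=Q_t-\delta(m_t)+(1-e^{-t})|m_t|^2,\qquad 2\partial_tL_t=D_t+(1-e^{-t})B_t. \tag{7}$$

*(ii) $B_t=\|\bar M_t\|_{HS}^2+E|r_t|^2$ and $E|r_t|^2\le D_t/2$. Both $E\|\nabla r_t\|_{HS}^2$ and $\operatorname{tr}(\bar M_t-\bar M_t^2)$ are at most $3D_t/2$.*

*(iii) If $\kappa_j$ are the eigenvalues of $\bar M_t$, then $2L_t\ge e^{-t}B_t+\sum_j\{-\log(1-\kappa_j)-\kappa_j\}$. In particular $\operatorname{Var}\ell_t\le2e^{-t}L_t$.*

*(iv) If $G_t>0$, then $P(Q_t<G_t/4)\le CA_t/G_t^2$.*

Let $\widetilde F$ be (2) with $1\{Y_i\le y\}$ in place of $H((y-Y_i)/g)$. Let $Y^0$ have distribution $F(\cdot|\chi)$, which depends only on $\sigma$.

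**Lemma 3** *Assume (H1)–(H4).*

*(i) For nonrandom functions with $|f_n(y)|\le1+|y|$,*

$$\int f_n\,d\widetilde F=\int Ef_n(e^{\beta t/2}Y^0)\,\Pi(dt)+o_P(\epsilon_n).$$

*(ii) (H5) holds if and only if $\Pi([-\eta,\eta])\to1$ in probability for every $\eta>0$.*

*(iii) In that case $\sup_{-2\eta\le t\le-\eta}B_t\to\infty$ for every $\eta\in(0,1/2]$.*

**Lemma 4** *Assume (H1)–(H5). Let $\psi$ be nondecreasing and $C^2$, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi(t)|\le C(1+e^t)$. Then for every $x>0$,*

$$\liminf_{n\to\infty} P\Big(\int\psi\,d\Pi\le-2x\epsilon_n\Big)\ge\Phi(-x). \tag{8}$$

We first deduce the theorem. Write $\nu=\nu_p(\chi)$ and $\mu=\mu_p(\chi)$, both positive. The distribution $\widehat F$ is the convolution of $\widetilde F$ with a law on $[-g,g]$. Hence the estimators (3) are within $g=o(\epsilon_n)$ of the quantile $\widetilde\nu$ of $\widetilde F$ and of its shortfall

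$$\widetilde\mu=\min_y\Gamma(y)=\Gamma(\widetilde\nu),\qquad \Gamma(y)=y+p^{-1}\int(y'-y)_+\,d\widetilde F(y')$$

(Rockafellar and Uryasev, 2002). Define $\psi_1$, $\psi_2$ and $c_0>0$ by $\psi_1'(0)=1$ and

$$P(e^{\beta t/2}Y^0>\nu)=p+c_0\psi_1(t),\qquad \nu+p^{-1}E(e^{\beta t/2}Y^0-\nu)_+=\mu\{1+\beta\psi_2(t)/2\}.$$

Both functions meet the conditions of Lemma 4, and $\psi_1'$ is bounded and continuous. By Lemma 3, for any nonrandom $z_n\to0$,

$$1-\widetilde F(\nu+\beta\nu z_n)=p+c_0\Big\{\int\psi_1\,d\Pi-2z_n(1+o_P(1))\Big\}+o_P(\epsilon_n), \tag{9}$$

$$\Gamma(\nu)=\mu\Big\{1+\frac\beta2\int\psi_2\,d\Pi\Big\}+o_P(\epsilon_n). \tag{10}$$

Now $\widetilde\nu\le y$ if and only if $1-\widetilde F(y)\le p$, and $\widetilde\mu\le\Gamma(\nu)$. Take $z_n=-x\epsilon_n-g/(\beta\nu)$, apply Lemma 4 with any $x'>x$, and let $x'\downarrow x$. This gives (4). ∎

**Proof of Lemma 1.** Put $v=e^t$ and $v'=e^{t'}$.

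(i) Differentiating $u_t(z)=\int\omega(y)\gamma_t(z+y)dy$ gives the first two identities. The bounds on $M_t$ come from (G3). The map $m_t$ is odd, so $m_t(0)=0$. Adding (G4) for $f=v\ell_t$ at the pairs $(z,0)$ and $(0,z)$ gives $Q_t\ge0$. The last identity is the heat equation $\partial_vu=\frac12\Delta u$.

(ii) Since $\omega\le1$, the relative entropy of $\omega(\cdot-z)\gamma_t/u_t(z)$ with respect to $\gamma_t$ is at most $\ell_t(z)$. It is at least the relative entropy of the Gaussian law with the same mean and covariance. This is the stated inequality. With (i), it gives $\partial_t\ell_t\ge-\frac12e^{-t}|m_t|^2\ge-\ell_t$.

(iii) This is a Harnack-type inequality, in the spirit of Li and Yau (1986). By convexity, $u_t(y)\le\exp\{-\ell_t(z)-b_t(z)\cdot(y-z)\}$. Convolving in $y$ with $\mathcal N(0,(v'-v)I)$ gives

$$\ell_{t'}(y)\ge\ell_t(z)+b_t(z)\cdot(y-z)-\tfrac12(v'-v)|b_t(z)|^2 .$$

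Since $\nabla^2\ell_{t'}\le I/v'$, we also have $\ell_{t'}(y)\le\ell_{t'}(z)+b_{t'}(z)\cdot(y-z)+|y-z|^2/(2v')$. The choice $y-z=v'(b_t(z)-b_{t'}(z))$ yields (5). For (6) we may suppose $\ell_t>\ell_{t'}$. Then (5) gives $|b_{t'}-b_t|\le|b_t|/2$, so $|b_t|\le2|b_{t'}|$. Using (5) again gives (6).

(iv) For $t\ge0$ we have $\nabla^2\ell_t\le I$, so $\gamma_0/u_t$ is even and log-concave. By (G3), so is $f=\omega*(\gamma_0/u_t)$, which is therefore nonincreasing along rays from the origin. By Fubini's theorem, $E[u_{t'}/u_t]=\int f\gamma_{t'}\le\int f\gamma_t=1$. ∎

**Proof of Lemma 2.** We drop the index $t$.

(i) Write $\operatorname{tr}M=Z\cdot m-\delta(m)$, and use Lemma 1(i) and (G2).

(ii) We use parity to improve the Poincaré inequality, as in Cordero-Erausquelin et al. (2004). The Hermite component of degree one of $m$ is $\bar MZ$. Since $m$ is odd, $r$ has only components of degree at least three. With $R=E|r|^2$, this gives $B=\|\bar M\|_{HS}^2+R$ and $E\|\nabla r\|_{HS}^2\ge3R$. Since $M^2\le M$, we have $A\ge\|\bar M\|_{HS}^2+E\|\nabla r\|_{HS}^2$. Hence

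$$D\ge E\|\nabla r\|_{HS}^2-R\ge\tfrac23E\|\nabla r\|_{HS}^2\ge2R.$$

Finally, $\operatorname{tr}(\bar M-\bar M^2)=D+R$.

(iii) Take expectations in Lemma 1(ii) and use the convexity of $-\log\det$. By (G1), $\operatorname{Var}\ell\le e^{-2t}B$.

(iv) We combine two lower bounds for $Q$. Let $T=2\bar M-\bar M^2$, so that $0\le T\le I$ and $\|T\|_{HS}^2\le4B$. From $\operatorname{tr}((I-T)M)\ge0$ we get

$$Q\ge V_1:=TZ\cdot m-|m|^2+\delta((I-T)m).$$

Here $EV_1=\operatorname{tr}(T\bar M)-B=G-R$. The gradient of the first two terms is $Tm+MTZ-2Mm$. So (G1) and (G2) give $\operatorname{Var}V_1\le CA$.

Next let $Z'=(Z+\sqrt3Z'')/2$, where $Z''$ is an independent copy of $Z$. Apply (G4) to $f=e^t\ell$ at $(Z,Z')$ and average over $Z''$. Since $E[Z'-Z|Z]=-Z/2$,

$$Q\ge V_2:=E\big[2f(Z)-2f(Z')+|m(Z')-m(Z)|^2\,\big|\,Z\big]-|m|^2 .$$

A Hermite component of degree $j$ contributes $2(1-2^{-j})$ times its squared norm to $E|m(Z')-m(Z)|^2$. Therefore $EV_2\ge\|\bar M\|_{HS}^2+\frac74R-B=\frac34R$. Since $\nabla f=m$ and $m$ is 1-Lipschitz, (G1) applied to $(Z,Z'')$ gives $\operatorname{Var}V_2\le CB\le CA$.

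Thus $Q\ge(3V_1+4V_2)/7$, a variable with mean at least $3G/7$ and variance at most $CA$. Chebyshev's inequality concludes. ∎

**Proof of Lemma 3.** (i) By the Cauchy–Schwarz inequality, $1/\phi_\chi\le C\int_0^1u_t^{-1}dt$. Lemma 1(iv) then gives $E\int_1^\infty e^t\,\Pi(dt)\le C$.

Let $\omega_i=K_a(d(\chi,\mathcal X_i)/h)$. Functions of $(\mathcal X_i,Y_i)$ and $(\mathcal X_{i+j},Y_{i+j})$ have correlation at most $\beta^{j-1}$ for $j\ge2$. This follows from the Markov property, because the maximal correlation of a Gaussian pair is the absolute value of its correlation (Gebelein, 1941). Since $\omega_i^2\le\omega_i$,

$$\operatorname{Var}\Big(\sum_i\omega_if_n(Y_i)\,\Big|\,\chi\Big)\le Cn\phi_\chi\int(1+e^t)\,\Pi(dt)=O_P(n\phi_\chi).$$

The conditional mean of the sum is $n\phi_\chi\int Ef_n(e^{\beta t/2}Y^0)\Pi(dt)$. The same statements hold with $f_n=1$. Taking the ratio, the error is $O_P((n\phi_\chi)^{-1/2})$, which is $o_P(\epsilon_n)$ by (H4).

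(ii) By (i) and $g\to0$, (H5) says that the law of $e^{\beta t/2}Y^0$, with $t\sim\Pi$ independent of $Y^0$, converges weakly in probability to that of $Y^0$. Concentration of $\Pi$ implies this. Conversely, pass to $\beta t/2+\log|Y^0|$ and divide characteristic functions near the origin. The characteristic function of $\Pi$ then tends to 1 near the origin, so $\Pi$ concentrates at 0.

(iii) Let $I_\eta=[-2\eta,-\eta]$. By (5), $u_{t'}\le u_t\exp(|b_t|^2)$ for $t\in I_\eta$ and $|t'|\le\eta$. Take logarithms, average over $t$ and use Jensen's inequality. This gives

$$\Pi([-\eta,\eta])\le C\,\Pi(I_\eta)\exp\Big(\eta^{-1}\int_{I_\eta}|b_t|^2dt\Big).$$

If $B_t$ were bounded on $I_\eta$ along a subsequence, the exponential would be $O_P(1)$, contradicting (ii). ∎

**Proof of Lemma 4.** The function $w(N)=N^{-1/2}\log N$ decreases for $N\ge e^2$. Put $w_n=w(4\log n)$, so that $w_n/\epsilon_n\to\infty$. By Lemma 1(iv), for nonrandom $s\ge0$,

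$$\int_s^\infty(1+e^t)u_t\pi_0(t)\,dt=O_P(u_s). \tag{11}$$

*Step 1: the ball cannot be too small.* Suppose that $L_{-w_n}\ge(1+\eta)\log n$ for some $\eta>0$. By Lemmas 2(iii) and 1(ii), with probability tending to one, $\ell_t\ge(1+\eta/2)\log n$ on $[-w_n,0]$. By (H4), $P(\phi_\chi\ge1/n)\to1$. With (11), we obtain

$$\int_{-w_n}^\infty(1+e^t)\,\Pi(dt)=O_P(n^{-\eta/2}).$$

Then $\int\psi\,d\Pi\le\psi(-w_n)+O_P(n^{-\eta/2})$, and the probability in (8) tends to 1. From now on we may assume $L_{-w_n}\le(1+o(1))\log n$. For $t\le-w_n$ this gives $B_t\le2e^tL_t\le3\log n$.

*Step 2: the effective dimension.* By Lemma 3(iii) and a diagonal argument, there are $t_n\to0$ with $t_n<-w_n$ and $B_{t_n}>w^{-1}(|t_n|)$. The reverse inequality holds at $-w_n$. By continuity, there is $t_0\in(t_n,-w_n)$ such that

$$N:=B_{t_0},\qquad t_0=-w,\qquad w:=w(N)=N^{-1/2}\log N.$$

Then $N\to\infty$, $N\le3\log n$, $w/\epsilon_n\to\infty$, and $L_{t_0}\le(1+o(1))\log n$.

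Put $\Lambda_t=L_t-L_{t_0}$. For $t\in[-w,w]$, (G1) and (5) give

$$\operatorname{Var}(\ell_t-\ell_{t_0})\le E|b_t-b_{t_0}|^2\le C\{(\Lambda_t)_++N^{1/2}\log N\}. \tag{12}$$

Let $t^*$ be the first point of $[-w,w]$ where $\Lambda_t=N^{2/5}$, with $t^*=w$ if there is none. On $[t_0,t^*]$, (12) and (7) yield

$$E|m_t-m_{t_0}|^2\le CN^{1/2}\log N,\qquad |B_t-N|\le CN^{3/4}\log N,\qquad \int_{t_0}^{t^*}D_t\,dt\le3N^{2/5}. \tag{13}$$

*Step 3: expansion on $[t_0,t^*]$.* Let $\xi=Z\cdot\bar M_{t_0}Z-\operatorname{tr}\bar M_{t_0}$. It is centred, with variance $2\|\bar M_{t_0}\|_{HS}^2\le2N$. By (7),

$$2\partial_t\ell_t=Q_t-\xi+Nt+\varepsilon_t, \tag{14}$$

where

$$\varepsilon_t=-\delta(r_t)-\delta\big((\bar M_t-\bar M_{t_0})Z\big)+(1-e^{-t})|m_t|^2-Nt .$$

We have $\|\bar M_t-\bar M_{t_0}\|_{HS}^2\le E|m_t-m_{t_0}|^2$, and $\operatorname{Var}|m_t|^2\le4B_t$ by (G1). Thus (G2), Lemma 2(ii) and (13) give $E|\varepsilon_t|\le C(D_t^{1/2}+N^{1/4}\log^2N)$. By the Cauchy–Schwarz inequality,

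$$E\int_{t_0}^{t^*}|\varepsilon_t|\,dt\le C\big\{(wN^{2/5})^{1/2}+wN^{1/4}\log^2N\big\}=O(N^{-1/25}). \tag{15}$$

*Step 4: the mass beyond $t^*$.* We claim that

$$\int_{t^*}^\infty(1+e^t)\,\Pi(dt)=O_P(1/N). \tag{16}$$

For nonrandom $s\in[t_0,t^*]$ we have $|b_s|^2=O_P(N)$. Applying (6) on $[s-1/N,s]$ gives

$$u_s=O_P(N\phi_\chi). \tag{17}$$

Suppose first that $t^*=w$. Since $Q_t\ge0$, (14) and (15) give $\ell_w-\ell_0\ge\frac14\log^2N-O_P(\log N)$. Then (11) at $s=w$ and (17) at $s=0$ prove (16).

Suppose now that $t^*<w$. At any point of $[-w,w]$ where $\Lambda_t\le N^{2/5}$, (12) gives $B_t\le CN$, so $\partial_t\Lambda_t\ge-CwN$ by (7). Hence $\Lambda_t\ge N^{2/5}-C\log^2N\ge N^{2/5}/2$ throughout $[t^*,w]$. For each such $t$, Chebyshev's inequality and (12) give

$$P(\ell_t-\ell_{t_0}<N^{2/5}/4)\le CN^{-3/10}\log N.$$

A grid of $[t^*,w]$ starting at $t^*$ with mesh $N^{-2/3}$ has $O(N^{1/6}\log N)$ points. So, with probability tending to one, $\ell_t-\ell_{t_0}\ge N^{2/5}/4$ at all of them.

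At a grid point $t$, (5) gives $|b_t|^2\le C(|b_{t_0}|^2+\ell_t-\ell_{t_0})$. For $t'\in[t,t+N^{-2/3}]$, a second use of (5) gives

$$\ell_{t'}-\ell_{t_0}\ge\tfrac12(\ell_t-\ell_{t_0})-CN^{-2/3}|b_{t_0}|^2\ge\tfrac18N^{2/5}-O_P(N^{1/3}).$$

This bound is uniform on $[t^*,w]$. With (11) at $s=w$ and (17) at $s=t_0$, it proves (16).

*Step 5: comparison with a Gaussian law.* Let $\theta\in[0,Nw/2]$ be nonrandom and such that, for some $c>0$,

$$\int_{t_0}^{t^*}(\theta-Q_t)_+\,dt=O_P(N^{-c}). \tag{18}$$

The value $\theta=0$ always qualifies. Put $\bar t=(\xi-\theta)/N$. By (14), (15) and (18), the density of $\Pi$ on $[t_0,t^*]$ is proportional to

$$\exp\Big\{-\frac N4(t-\bar t)^2\Big\}\ \exp\Big\{-\frac12\int_{t_0}^t(Q_s-\theta)_+\,ds\Big\}\ \big(1+O_P(N^{-c})\big),$$

uniformly in $t$, for some $c>0$. Removing the last factor changes the mean by $O_P(wN^{-c})$. The middle factor is nonincreasing. The remaining law is therefore stochastically smaller than $\mathcal N(\bar t,2/N)$ conditioned on $[-w,w]$. Since $|\bar t|\le w/2+O_P(N^{-1/2})$, this conditioned law has mean $\bar t+o_P(N^{-1/2})$.

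On $[-w,w]$ we have $|\psi(t)-t|\le Cw^2$. Mass to the left of $t_0$ can only lower the mean of $\psi$, and mass to the right of $t^*$ is controlled by (16). Consequently,

$$\int\psi\,d\Pi\le\frac{\xi-\theta}N+o_P(N^{-1/2}). \tag{19}$$

*Step 6: conclusion.* If $t^*\le-w/2$, then (16) gives $\int\psi\,d\Pi\le\psi(-w/2)+O_P(1/N)$, and the probability in (8) tends to 1.

Assume $t^*>-w/2$, and let $\mathcal T=\{t\in[t_0,t^*]:D_t\le N^{19/20}\}$. By (13), the rest of $[t_0,t^*]$ has measure at most $3N^{-11/20}$, so $\mathcal T$ is not empty. Lemma 2(ii) gives $\|\bar M_t\|_{HS}^2\sim N$ uniformly on $\mathcal T$. By (13), $\|\bar M_{t_0}\|_{HS}^2\sim N$ too. The eigenvalues of $\bar M_{t_0}$ lie in $[0,1]$, so Lyapunov's theorem gives $\xi/\sqrt{2N}\xrightarrow{d}\mathcal N(0,1)$. Two cases remain.

(a) Suppose $\limsup2N\epsilon_n^2\le1$. Take $\theta=0$ in (19). The event in (8) then contains the event

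$$\xi/\sqrt{2N}+o_P(1)\le-x(2N\epsilon_n^2)^{1/2},$$

and (8) follows.

(b) Suppose $N\ge(4+\eta)\log n/\log\log n$ for some $\eta>0$. Then $\log N\sim\log\log n$. Fix $t\in\mathcal T$, and let $N'$ be the number of eigenvalues $\kappa_j\ge1/2$ of $\bar M_t$. We have

$$\big|N'-\|\bar M_t\|_{HS}^2\big|\le3\operatorname{tr}(\bar M_t-\bar M_t^2)\le5D_t,$$

so $N'\sim N$. Lemma 2(iii) and the inequality of arithmetic and geometric means give

$$G_t\ge\frac14\sum_{\kappa_j\ge1/2}(1-\kappa_j)\ge\frac{N'}4\exp\Big(-1-\frac{2L_t}{N'}\Big).$$

As $L_t\le L_{t_0}+N^{2/5}\le(1+o(1))\log n$, we obtain

$$G_t\ge N^{1-2/(4+\eta)-o(1)}\ge N^{1/2+c},$$

uniformly on $\mathcal T$. Also $A_t\le2N$ on $\mathcal T$. Take $\theta=Nw/2$. Lemma 2(iv) gives $P(Q_t<\theta)\le CN^{-2c}$ on $\mathcal T$, whence

$$E\int_{t_0}^{t^*}(\theta-Q_t)_+\,dt\le\theta\,(3N^{-11/20}+CwN^{-2c}).$$

So (18) holds. By (19), $\int\psi\,d\Pi\le-w/2+O_P(N^{-1/2})$, and the probability in (8) tends to 1. ∎

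PROOF OF THEOREM 3.2. Here $k=q$, and $\omega$ is the indicator of the ellipsoid $\mathcal E=\{z:\sum_{j\le q}\lambda_jz_j^2\le h^2/\sigma^2\}$. This ellipsoid lies in the ball of radius $\rho\sqrt q/\sigma$. By Stirling's formula, its volume is $|\mathcal E|=\rho^qe^{O(q)}$. We have

$$u_t=\frac{|\mathcal E|}{(2\pi)^{q/2}}\exp\Big\{-\frac{qt}2-\frac{e^{-t}|Z|^2}2+J(e^{-t})\Big\},\qquad J(s)=\log\frac1{|\mathcal E|}\int_{\mathcal E}e^{-s(Z\cdot z+|z|^2/2)}dz. \tag{20}$$

• *Sufficiency in (i).* Suppose $q\to\infty$ and $\rho\to0$. Then $|Z|^2/q\to1$ in probability and $\sup_{s>0}|J(s)|/s=O_P(\rho q)$. The exponent in (20) is therefore $-\frac q2\{t+(1+o_P(1))e^{-t}\}$, uniformly in $t$. The function $t+e^{-t}$ has its unique minimum at 0. Hence, for each $\eta>0$,

$$\int_{|t|>\eta}(1+e^t)\,\Pi(dt)=O_P(e^{-cq}),\qquad \log\phi_\chi=q\log\rho+O_P(q). \tag{21}$$

If $q=o(\log n)$, the choice $\rho=n^{-1/(2q)}$ tends to 0 and satisfies (H4). Lemma 3(ii) then gives (H5).

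• *Part (ii).* Again (21) gives (H5). Together with (H4) and $\rho\le q^{-1/4}$, it also gives $q=O(\log n/\log\log n)$. Thus $\epsilon_n=O(q^{-1/2})$.

The derivative $J'(e^{-t})$ equals $Z\cdot(Z-m_t)+O(\rho^2q)$. The first term is nonnegative because $M_t\le I$. Its mean is $E\operatorname{tr}(I-M_t)$, which is at most $e^{-t}\rho^2q/\sigma^2$, since $e^t(I-M_t)$ is the covariance of a law on a translate of $\mathcal E$. So $J'(e^{\pm1})=O_P(\rho^2q)$. As $J$ is convex,

$$\sup_{|t|\le1}|J'(e^{-t})|=O_P(\rho^2q)=o_P(\sqrt q).$$

Let $\hat t=\log(|Z|^2/q)$, so that $\hat t\sqrt{q/2}\xrightarrow{d}\mathcal N(0,1)$. Restrict $\Pi$ to $[-1,1]$ and put $y=\sqrt q(t-\hat t)$. By (20), the density of $y$, divided by its value at 0, converges locally uniformly in probability to $e^{-y^2/4}$. With probability tending to one, it is bounded by $Ce^{|y|-cy^2}$. Its first two moments therefore converge. With (21), this gives

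$$\int\psi_j\,d\Pi=\hat t+o_P(q^{-1/2}),\qquad j=1,2.$$

The limit law of the CVaR follows from (9) with $z_n=x/\sqrt{2q}$, $x\in\mathbb R$. For the CES, the convexity of $\Gamma$ gives

$$0\le\Gamma(\nu)-\widetilde\mu\le p^{-1}|\widetilde\nu-\nu|\,|1-\widetilde F(\nu)-p|=O_P(1/q),$$

and (10) concludes.

• *Part (iii).* Here $\rho^2\sqrt q=(\log q)^{-1/4}\to0$ and $(2q)^{-1/2}\sim\epsilon_n$. Since $\log n\ge\frac q4\log\log n$, (21) gives

$$\log(n\phi_\chi)\ge\frac q4(\log\log n-\log q)-\frac q8\log\log q-O_P(q)\ge\frac q8\log\log\log n-O_P(q).$$

This implies (H4).

• *Necessity in (i).* Assume (H4) and (H5). Since $B_t\le E|Z|^2=q$, Lemma 3(iii) forces $q\to\infty$. Suppose that $q\ge c\log n$ along a subsequence. We write $L_t(h)$ to show the radius, and first prove that $L_t(h)$ is of order $h^{-2}$ on $[-1,0]$.

Let $\varphi(h)=-\log P(\|W_1\|_{L^2}\le h)$. It is equivalent to $1/(8h^2)$ as $h\to0$ (Li and Shao, 2001). Lemma 4.1 of Dereich and Lifshits (2005) gives, when $\varphi(h)\ge\log2$,

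$$E\big[-\log P(\|W_1-W'\|_{L^2}\le2h\mid W')\big]\le\varphi(h)+\tfrac12\big(\sqrt{2\varphi(h)}+1\big)^2 .$$

The semi-metric $d_q$ is at most the $L^2$ distance. With Lemma 1(ii), we get $L_t(h)\le C(1+h^{-2})$ on $[-1,0]$, for all $h>0$. Lemmas 2(iii) and 3(iii) then force $h\to0$.

For the lower bound, Chernoff's inequality for the chi-square law gives, for $t\ge-1$ and $j\le q$,

$$\ell_t(Z)\ge\ell_t(0)\ge-\log P\Big(\sum_{i\le j}Z_i^2\le\frac{eh^2}{\sigma^2\lambda_j}\Big)\ge-\frac j2\log(Cjh^2). \tag{22}$$

By (H4) and Lemma 3(ii), with probability tending to one, some $t\in[-1,1]$ has $\ell_t\le\log(2n)$. Then $\ell_{-1}\le e^2\log(2n)\le Cq$. Taking $j=q$ in (22) shows that $qh^2\ge c$. Taking $j=\lfloor c'h^{-2}\rfloor$ with $c'$ small then shows that $L_t(h)\ge ch^{-2}$.

The function $\ell$ is invariant under $(t,z,h)\mapsto(t+2\log s,sz,sh)$. Hence $-h\partial_h\ell_t=2\partial_t\ell_t+Z\cdot b_t$, whose mean is at most $4A_t$ on $[-1,0]$. By Prékopa's theorem, $\ell_t$ is convex in $h$. So, for a large fixed $R$,

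$$4A_t\ge\{L_t(h)-L_t(Rh)\}/R\ge ch^{-2}.$$

By Lemma 2(iii), at most $2L_t/(\log(1/\alpha)-1)$ eigenvalues of $\bar M_t$ exceed $1-\alpha$. For a small fixed $\alpha$, this number is at most $A_t/2$. Therefore $\operatorname{tr}(\bar M_t-\bar M_t^2)\ge\alpha A_t/2$, and $D_t\ge ch^{-2}$.

Since $B_t\le Ch^{-2}$, (7) gives $\partial_tL_t\ge ch^{-2}$ on a fixed interval $[-\eta_0,0]$. Thus $L_{-\eta}\ge(1+c)L_{-\eta_0}$ for all $\eta\le\eta_0/2$, and $\ell_t/L_t\to1$ in probability at both points. By Lemma 1(ii),

$$\inf_{|t|\le\eta}\ell_t\ge e^{-2\eta}\ell_{-\eta},\qquad \sup_{-\eta_0-\eta\le t\le-\eta_0}\ell_t\le e^{\eta}\ell_{-\eta_0}.$$

For a small fixed $\eta$, the first quantity exceeds the second by $ch^{-2}$ with probability tending to one. Hence $\Pi([-\eta,\eta])\to0$ in probability, which contradicts Lemma 3(ii). ∎
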